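# Universality and Dichotomy Results on the Complexity of Reasoning with Logic Program Templates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study classes of propositional logic programs defined in the manner of Schaefer: a finite set of programs, called *templates*, is fixed, and the input is a union of their substitution instances. Truszczyński asked whether the complexity of reasoning can be classified in such a setting, and suggested equilibrium logic as a framework. We show that, unless P = NP, there is no finite classification for credulous reasoning about one atom, or for skeptical reasoning about its negation. For *every* language in $\Sigma_2^P$ there is a single template, with double negation allowed in rule bodies, whose credulous reasoning problem under the answer-set semantics is equivalent to that language under polynomial-time disjunctive reductions. Under the supported-model semantics, every language in NP arises in this way from a template that is a normal program. In contrast, the *existence* of a supported model is in P or NP-complete for every finite set of disjunctive templates.

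## 1. Introduction

Credulous reasoning with propositional disjunctive programs under the answer-set semantics is $\Sigma_2^P$-complete (Eiter and Gottlob 1995). Restricting the form of rules can make it easier. Truszczyński (2011) determined exactly when this happens for classes given by rule *arities*, that is, by the numbers of head atoms, positive body literals and negative body literals. He considered model existence, credulous reasoning and skeptical reasoning. For each task, three complexities occur under the answer-set semantics and two under the supported-model semantics.

That paper ends with a question. Schaefer (1978) classified satisfiability for every finite set of Boolean relations, whereas arities describe only the shapes of single rules. Is there a classification of Schaefer's kind for logic programs? Truszczyński proposed looking for one in equilibrium logic (Pearce 1997).

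In equilibrium logic the question has a direct formulation. The here-and-there models of a formula form a Boolean relation, and conjunction intersects these relations. One therefore fixes finitely many formulas or programs, which we call *templates*, and takes conjunctions of their substitution instances as inputs. The same definition applies to supported models. We prove three results.

1. **Answer sets.** For every $L\in\Sigma_2^P$ there is a template for which deciding whether a given atom belongs to some answer set is polynomial-time equivalent to $L$ (Theorem 2). The template uses double negation. It can be made an ordinary disjunctive program if each instance may have private auxiliary atoms.
2. **Reasoning with supported models.** For every $L\in\mathrm{NP}$ the same holds for supported models, with a template that is a normal program and has no private atoms (Theorem 3).
3. **Existence of supported models.** For every finite set of disjunctive templates, this problem is in P or NP-complete (Theorem 4). The same is true of credulous reasoning about a negated atom.

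In the first two results, the reduction from $L$ is many-one and the reduction to $L$ is disjunctive. Thus some templates have the complexity of graph isomorphism, and others that of factoring. If $\mathrm P\ne\mathrm{NP}$, infinitely many complexities occur, and it is undecidable whether a template is tractable. This answers Truszczyński's question negatively for reasoning in equilibrium logic. For supported models, our results determine which of his three dichotomies extend to finite sets of templates: two do, and the third does not unless $\mathrm P=\mathrm{NP}$.

Earlier work points the other way. Classifications by Boolean relations are known for default logic (Chapdelaine et al. 2007), abduction (Nordh and Zanuttini 2008), minimal inference (Durand et al. 2012) and argumentation (Creignou et al. 2014). Each yields a short list of complexity classes. Thomas and Vollmer (2010) survey this line of research.

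The closest precedent for our method is due to Feder and Vardi (1998). They showed that certain fragments of existential second-order logic contain a problem equivalent to each problem in NP, by simulating a machine on a grid supplied by the input. We borrow that plan. The additional difficulty is that our atoms are Boolean. A grid cell must be represented by a group of atoms, and the input may permute the group, identify its members, or make it overlap other groups. Our main step, Lemma 3, makes every such irregularity a source of support.

## 2. Preliminaries

A *program* is a finite set of rules

$$a_1|\ldots|a_k\leftarrow b_1,\ldots,b_l,\ \mathit{not}\,c_1,\ldots,\mathit{not}\,c_m,\ \mathit{not}\,\mathit{not}\,d_1,\ldots,\mathit{not}\,\mathit{not}\,d_n .$$

It is *disjunctive* if it has no double negation, and *normal* if, in addition, $k=1$ in every rule. We write $\mathit{At}(P)$ for the set of atoms of $P$. Models are classical models, represented by sets of atoms.

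The *reduct* $P^M$ is obtained by deleting the rules in which some $c_i\in M$ or some $d_i\notin M$, and dropping the negated and doubly negated atoms from the others. The set $M$ is an *answer set* if it is a minimal model of $P^M$. Answer sets are the equilibrium models of $P$ read as a formula (Lifschitz et al. 2001). Conversely, every formula is strongly equivalent to a program (Cabalar and Ferraris 2007).

A rule *supports* $a$ in $M$ if $M$ satisfies its body and $a$ is the only atom of $M$ in its head. A *supported model* of a disjunctive program is a model in which every true atom is supported.

A *template* is a program $F$. An *instance* $F\sigma$ results from replacing its atoms according to a map $\sigma$, which need not be injective. For a finite set $\Gamma$ of templates, a *$\Gamma$-program* is a union of instances of members of $\Gamma$, given as a list of those instances.

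This is Schaefer's schema for the logic of here-and-there. A pair $(H,M)$ with $H\subseteq M$ is a here-and-there model of $F$ if $M\models F$ and $H\models F^M$. These pairs form a Boolean relation of arity $2|\mathit{At}(F)|$. The here-and-there models of a $\Gamma$-program are the solutions of the corresponding conjunction of relations, and they determine its answer sets.

We consider three problems whose input contains a $\Gamma$-program $P$.

- $\mathrm{CR}(\Gamma)$: does some answer set of $P$ contain a given atom $q$?
- $\mathrm{CR}_{sp}(\Gamma)$: does some supported model of $P$ contain $q$?
- $\mathrm{ESPM}(\Gamma)$: does $P$ have a supported model?

The first is in $\Sigma_2^P$ and the others are in NP. The complements of the first two ask whether $P$ skeptically entails $\neg q$.

We write $\le_m$ for polynomial-time many-one reducibility. We write $L'\le_d L$ if there is a polynomial-time algorithm that either accepts its input or outputs a possibly empty list of words, so that the input is in $L'$ exactly when it is accepted or some listed word is in $L$.

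A finite set $\mathcal R$ of nonempty Boolean relations is *Schaefer* if all its members are closed under the same one of four coordinatewise operations: union, intersection, ternary majority, and ternary exclusive or. It is *0-valid* (*1-valid*) if every member contains the all-zero (all-one) tuple.

**Theorem 1** (Schaefer 1978). *If $\mathcal R$ is Schaefer, then $\mathrm{SAT}(\mathcal R)$ is in P, even with constants. Otherwise it is NP-complete with constants, and it remains so without constants unless $\mathcal R$ is 0-valid or 1-valid.*

We will specify a template by describing its unfounded sets. Let $X$ be a finite set. For every $p\subseteq X$, let $\mathcal U(p)$ be a family of subsets of $p$ that contains $\emptyset$. Given substitutions $\sigma_1,\ldots,\sigma_n$ on $X$, call $U\subseteq M$ *unfounded* if

$$\sigma_i^{-1}(U)\in\mathcal U(\sigma_i^{-1}(M))\quad\text{for all }i.$$

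Part (a) of the next lemma is the countermodel construction of Cabalar and Ferraris (2007).

**Lemma 1.**

*(a) There is a template $F$ such that, for all $\sigma_1,\ldots,\sigma_n$, the answer sets of $\bigcup_iF\sigma_i$ are the sets with no nonempty unfounded subset.*

*(b) If each $\mathcal U(p)$ consists of all subsets of $p\setminus s(p)$, for some $s(p)\subseteq p$, then there is a normal template $F'$ such that the same sets are the supported models of $\bigcup_iF'\sigma_i$.*

Proof: (a) For all $u\subseteq p\subseteq X$ with $u\notin\mathcal U(p)$, take the rule with head $u$, positive body $p\setminus u$, negated atoms $X\setminus p$ and doubly negated atoms $u$. Its $\sigma$-instance contributes to the reduct for $M$ a rule violated by $M\setminus U$ exactly when $\sigma^{-1}(M)=p$ and $\sigma^{-1}(U)=u$. Hence $M\setminus U$ satisfies the reduct exactly when $U$ is unfounded. The empty set is always unfounded, so the claim follows.

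(b) For every $p$ and every $a\in s(p)$, take the rule with head $a$, positive body $p$ and negated atoms $X\setminus p$. Every set $M$ satisfies all instances of these rules. The unfounded subsets of $M$ are exactly those containing no supported atom. $\Box$

## 3. The Template of a Language

Fix a language $L\subseteq\{0,1\}^*$ in $\Sigma_2^P$. We first describe $L$ by local conditions on a grid.

Let $A$ be a finite alphabet in which each symbol carries a *letter* from $\{0,1,\#\}$ and some of the *flags* left, right, bottom and top. The *windows* of a map $\pi$ on $\{0,\ldots,n\}\times\{0,\ldots,n'\}$ are the tuples

$$(\pi(i,j),\ \pi(i+1,j),\ \pi(i,j+1),\ \pi(i+1,j+1)),\qquad i<n,\ j<n'.$$

We name their four places $sw,se,nw,ne$. A set $W\subseteq A^4$ is *framed* if, in each of its members:

- symbols in the same column agree on the flags left and right;
- symbols in the same row agree on the flags bottom and top;
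- the western column lacks right, the eastern column lacks left, the southern row lacks top, and the northern row lacks bottom.

A *tableau* is a map $\pi$ into $A$, with $n,n'\ge1$ and all windows in $W$, such that $\pi(0,0)$ has the flags left and bottom and $\pi(n,n')$ has the flags right and top. For framed $W$, the flags of a tableau mark exactly its four borders.

Given also a finite set $B$ and $W'\subseteq(A\times B)^4$, a *refutation* of $\pi$ is a map $\rho$ from the domain of $\pi$ into $B$ such that all windows of $(\pi,\rho)$ are in $W'$.

**Lemma 2.** *There are $A$, $B$, a framed $W$, a set $W'$ and a polynomially bounded function $t$, with $t(\ell)>\ell$ computable in time polynomial in $\ell$, such that:*

*(a) the letters in the bottom row of every tableau spell $x\#\cdots\#$ for some $x\in\{0,1\}^*$, and $n=n'=t(|x|)$; we call it a tableau for $x$;*

*(b) $x\in L$ if and only if some tableau for $x$ has no refutation.*

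*If $L\in\mathrm{NP}$, one can take $B=\emptyset$.*

Proof: We use the standard encoding of runs of one-tape machines. Each cell records its tape symbol, the transition performed there, and any head movement across its sides, so $2\times2$ windows suffice to check a run.

Choose a polynomial $h$ and a nondeterministic polynomial-time machine $N$ such that $x\in L$ exactly when $N$ has no accepting run on $(x,y)$ for some $y\in\{0,1\}^{h(|x|)}$. Choose a deterministic polynomial-time machine, the *clock*, whose running time $t(\ell)$ depends only on the input length $\ell$ and exceeds $\ell$, $h(\ell)$ and the running time of $N$ for $|x|=\ell$.

The set $W$ checks that the bottom letters form a word in $\{0,1\}^*\#^+$. One track of $A$ carries a diagonal from the first corner to the opposite one, forcing $n=n'$. A second carries the run of the clock, which must halt exactly in the top row. A third carries arbitrary bits. The set $W'$ checks that the $B$-track is an accepting run of $N$, padded by idle steps, on $x$ and the first $h(|x|)$ bits of the bottom row. This gives (a) and (b).

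If $L\in\mathrm{NP}$, require instead an accepting run of a machine for $L$ on a further track of $A$, and let $B=\emptyset$. $\Box$

We now define the template. Its atoms are divided into groups, and the true atoms of a group form a message. Some atoms of a message can be supported only under particular conditions. One kind of message passes the need for support along a path. Others allow that need to be met where instances have been put together incorrectly. The remaining messages are the symbols of a tableau.

### Ports and labels

Let $\Pi=\{sw,se,nw,ne,0,1,\#\}$ be the set of *port names*. The first four are *corners*. For an integer $m$ chosen below, let $[m]=\{1,\ldots,m\}$ and

$$X=(\Pi\times[m])\cup\{r\}.$$

A substitution on $X$ consists of a *node* $v$, which assigns an $m$-tuple of atoms $v(\alpha)$ to each $\alpha\in\Pi$, and a *root atom*, the image of $r$. We call $v(\alpha)$ the *$\alpha$-port* of $v$.

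A *dependency* $(\beta,\beta',\gamma,\gamma')$ expresses the requirement that $v(\beta)=v'(\beta')$ imply $v(\gamma)=v'(\gamma')$. We use the following dependencies.

- **(D1)** $(\alpha,\alpha,\gamma,\gamma)$, for all $\alpha,\gamma\in\Pi$.
- **(D2)** $(se,sw,ne,nw)$, $(sw,se,nw,ne)$, $(nw,sw,ne,se)$ and $(sw,nw,se,ne)$.

Thus (D1) says that a node is determined by its $\alpha$-port, for each $\alpha$, and (D2) says that neighboring squares share a whole side. The list is symmetric in $v$ and $v'$.

There are three kinds of *labels*.

- A *cell label* is a symbol of $A$.
- A *flow* is a nonzero map $\varphi:\Pi\to\{-2,\ldots,2\}$ whose values sum to zero.
- An *alarm* is a tuple $(\beta,\beta',\gamma,\gamma',j)$ consisting of a dependency and an index $j\in[m]$. There is one further alarm, denoted $*$.

Each label has at most $k=|B|+7$ *tokens*, listed in the table below. We identify its tokens with distinct positions in $\{2,\ldots,k+1\}$.

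The number of labels is linear in $m$. We can therefore fix $m$ large enough to assign distinct sets $c_\lambda$ to the labels $\lambda$, with

$$\{1,\ldots,k+1\}\subseteq c_\lambda\subseteq\{1,\ldots,m-2\}.$$

Both $c_\lambda$ and $c_\lambda\cup\{m\}$ are *codes* of $\lambda$. Position $m$ can thus be made true without changing the label.

A subset of $[m]$ with at least two elements that is not a code is a *probe*. In particular, $[m]$ and all two-element sets are probes. Each probe $I$ has a distinguished position

$$d(I)=\min I,\qquad\text{except that }d(\{1,m\})=m.$$

### Securing positions

For $p\subseteq X$, let $p_\alpha=\{i:(\alpha,i)\in p\}$. Port $\alpha$ *shows* a label if $p_\alpha$ is a code of that label, and shows a probe if $p_\alpha$ is a probe. We use four notions.

- The set $p$ is *terminal* if some port shows a probe or an alarm.
- The *balance* of $p$ is the sum of $\varphi(\alpha)$ over the ports $\alpha$ that show a flow $\varphi$.
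- The set $p$ is *tiled* if its corners show cell labels forming a member of $W$.
- The set $p$ is *active* if it is terminal, or has positive balance, or is tiled with an $sw$-label flagged left and bottom.

The element $r$ is *secured* if $r\in p$ and $p$ is active. An element $(\alpha,i)\in p$ is secured with two exceptions. The distinguished position of a probe is never secured. A token of the label shown at $\alpha$ is secured only as specified in the following table.

| Label shown at $\alpha$ | Token | Secured exactly when |
|---|---|---|
| cell label $a$ | *window token*, present if $a$ lacks both right and top | $\alpha=sw$ and $p$ is tiled |
| | *letter token*, present if $a$ has bottom and lacks right | $\alpha$ is the letter of $a$ |
| | one *$B$-token* for each $b\in B$ | never |
| flow $\varphi$ | one for each $\beta$ with $\varphi(\beta)<0$ | $\alpha=\beta$, and $p$ is terminal or has balance $\ge0$ |
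| alarm $(\beta,\beta',\gamma,\gamma',j)$ | first | $\alpha=\beta$ and $j\in p_\gamma$ |
| | second | $\alpha=\beta'$ and $j\notin p_{\gamma'}$ |
| alarm $*$ | first | $\alpha=0$ |
| | second | $\alpha=1$ |

Let $\mathcal U(p)$ consist of the sets $u\subseteq p$ that contain no secured element and, if $p$ is tiled, satisfy the following condition.

> **(R)** Either $u$ contains no $B$-token of a corner, or it contains exactly one $B$-token of each corner, and these tokens together with the four labels form a member of $W'$.

Let $F_L$ be the template that Lemma 1(a) gives for $\mathcal U$.

## 4. The Complexity of Skeptical and Credulous Reasoning

Fix an arbitrary $\{F_L\}$-program $P$. Instances that differ only in the image of $r$ have the same node, so a node may have several root atoms.

A *wire* is a tuple that is a port of some node. We write $e[i]$ for the $i$th entry of a wire $e$, and call the entries of wires *port atoms*. Two nodes are adjacent if they share a port atom. For a connected component $K$, let $\mathit{At}(K)$ be its set of port atoms. These sets are pairwise disjoint.

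A set $S\subseteq\mathit{At}(K)$ of true atoms determines what each wire of $K$ shows. It also determines the balance of each node, and whether the node is terminal, tiled or active, since none of these depends on $r$.

An atom of $S$ is *secured* if it occupies a secured port position of some node. A set $U\subseteq S$ is *admissible* if it contains no secured atom and satisfies (R) at every tiled node of $K$. We call $S$ *self-contained* if only $\emptyset$ is admissible. We will use two facts.

- **(O1)** A set $U\subseteq M$ is unfounded exactly when it contains no root atom of an active node and, for each component $K$, the set $U\cap\mathit{At}(K)$ is admissible for $M\cap\mathit{At}(K)$.
- **(O2)** If a wire contains exactly one true atom, possibly at several positions, then that atom is secured.

The first restates the definition of $\mathcal U$. For the second, note that a singleton is secured, a probe has a position other than its distinguished one, and position 1 of a code is not a token.

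A wire $e$ is *proper* if its entries are distinct and it shares no atom with any other wire. It is *clean* if it is proper and there are no nodes $w,w'$, equal or not, such that

- $w(0)=w'(1)=e$, or
- $w(\beta)=w'(\beta')=e$ and $w(\gamma)\ne w'(\gamma')$ for some dependency $(\beta,\beta',\gamma,\gamma')$.

A component is *clean* if all its wires are clean. To *put* a label $\lambda$ on a proper wire is to make its entries at the positions in $c_\lambda$ true.

We represent paths by flows. Certifying a path by local degree conditions is a familiar device; see Ajtai and Fagin (1990). Let $v_0,\ldots,v_l$ be a shortest path from $v_0$ to some set of nodes, and suppose that all wires of $v_0,\ldots,v_{l-1}$ are clean. Consecutive nodes then share a clean wire

$$e_i=v_{i-1}(\alpha_i)=v_i(\beta_i).$$

The $e_i$ are distinct because the path is shortest. By (D1), $\alpha_i\ne\beta_i$, and $v_{i-1}$ and $v_i$ are the only nodes having $e_i$ as their $\alpha_i$-port and $\beta_i$-port, respectively. The *unit flow* of the path assigns to $e_i$ the flow with value $1$ at $\alpha_i$, value $-1$ at $\beta_i$, and $0$ elsewhere. If $l>0$, it contributes $1$ to the balance of $v_0$, $-1$ to that of $v_l$, and $0$ to that of every other node.

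We first deal with components that are not clean.

**Lemma 3.** *If $K$ is not clean and $u\in K$, then there is $S\subseteq\mathit{At}(K)$ under which $u$ is active and every atom of $S$ is secured. In particular, $S$ is self-contained.*

Proof: Take a shortest path $u=v_0,\ldots,v_l$ to a node with a wire $e$ that is not clean. Put its unit flow on $e_1,\ldots,e_l$. We will make further atoms true so that:

- $e$ shows a probe or an alarm;
- every added atom is secured;
- no clean wire gains, loses or changes a label.

This suffices. The node $v_l$ is then terminal and the earlier nodes have nonnegative balance, so all flow tokens on the path are secured. The node $u$ is terminal or has balance 1, so it is active.

Note that clean wires are disjoint from all other wires, and in particular from $e$.

*Case 1: $e$ has a repeated atom $y$.* Let $I$ be the set of its positions. If $I$ is not a code, make $y$ true. Then $e$ shows the probe $I$, and $y$ is secured by (O2).

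If $I$ is a code, then $1\in I$. Make all atoms of $e$ true. Now $e$ shows the probe $[m]$, whose only unsecured position is 1. The atom $e[1]=y$ also occurs at another position, so all added atoms are secured.

*Case 2: the entries of $e$ are distinct, but $e$ shares an atom with a wire $f\ne e$.* The wire $f$ is not clean, so it has no true atom yet. Let $I$ be the set of indices $i$ such that $e[i]$ occurs in $f$.

Suppose that $I\ne[m]$. Reading indices cyclically, choose $i\in I$ with $i+1\notin I$. We have $d(\{i,i+1\})=i$, also when $i=m$. Make $e[i]$ and $e[i+1]$ true. Then $e$ shows a probe, $e[i+1]$ is secured in $e$, and $e[i]$ is secured in $f$ by (O2).

Suppose that $I=[m]$. Then $f[\tau(i)]=e[i]$ for a permutation $\tau$ other than the identity. Consider the tournament on $[m]$ with an arc $j\to i$ when $d(\{i,j\})=i$. Its in-degrees are

$$m-2,\ m-2,\ m-3,\ \ldots,\ 2,\ 1,\ 1.$$

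Each value occurs at most twice, and an automorphism of a tournament cannot exchange two vertices. Hence $\tau$ is not an automorphism, and there are $i\ne j$ with $d(\{i,j\})=i$ and $d(\{\tau(i),\tau(j)\})=\tau(j)$. Make $e[i]$ and $e[j]$ true. Then $e$ shows a probe, $e[j]$ is secured in $e$, and $e[i]$ is secured in $f$.

*Case 3: $e$ is proper.* If $w(0)=w'(1)=e$ for some nodes $w,w'$, put the alarm $*$ on $e$. These nodes secure its two tokens.

Otherwise there are nodes $w,w'$ and a dependency with $w(\beta)=w'(\beta')=e$ such that the wires $f=w(\gamma)$ and $f'=w'(\gamma')$ differ. Let $E=\{e,e_1,\ldots,e_l\}$. All wires in $E$ are proper. If $f$ or $f'$ is in $E$, assume by symmetry that $f\in E$, and let $j=m$. If neither is, choose $j$ with $f[j]\ne f'[j]$. Put the alarm $(\beta,\beta',\gamma,\gamma',j)$ on $e$, and make $f[j]$ true.

In both situations $f'[j]\ne f[j]$. Moreover, $f'[j]$ is either the last entry of a wire in $E$ or lies outside all wires in $E$. Thus $f'[j]$ is false, and $w$ and $w'$ secure the two tokens.

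If $f\in E$, the atom $f[m]$ changes no label and is secured, as it is not a token. If $f\notin E$, the atom $f[j]$ is secured by (O2), and a clean wire containing it has just one true position and shows no label. $\Box$

A port atom may also be a root atom, and may receive support in that role. The next lemma shows how a clean component can use such support.

**Lemma 4.** *Let $K$ be clean, $u,u'\in K$ and $z\in\mathit{At}(K)$. There is $S\subseteq\mathit{At}(K)$ containing $z$ under which $u$ and $u'$ are active and every atom of $S\setminus\{z\}$ is secured.*

Proof: Let $z=e[i]$, and make $e[i]$ and $e[i+1]$ true, reading indices cyclically. Every node with port $e$ is now terminal, and $e[i+1]$ is secured.

Take shortest paths from $u$ and from $u'$ to the set of these nodes. Neither path uses $e$ as a connecting wire. Add their unit flows, and put the sum on every wire where it is nonzero. A node without the port $e$ has balance equal to the number of the two paths that start there. Hence all flow tokens are secured, and each of $u,u'$ is terminal or has positive balance. $\Box$

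We next show that, without such support, a clean component can make a node active only by a computation.

Let $u$ be a node of a clean component, $x\in\{0,1\}^*$ and $n=t(|x|)$. A *grid for $x$ at $u$* is a family of distinct wires $g(i,j)$, $0\le i,j\le n$, such that:

- each window of $g$ is the tuple of corner ports of a node $v_{ij}$, and $v_{00}=u$;
- for $i<n$, the wire $g(i,0)$ is the $\alpha$-port of some node, where $\alpha$ is letter number $i+1$ of $x\#\#\cdots$.

We say that $x$ is *readable at $u$* if such a grid exists.

The words readable at $u$ can be listed in polynomial time. Their lengths are smaller than the number of nodes. For each length, (D1) determines the grid from $u$. The grid and the length determine the word, since no wire is both a $0$-port and a $1$-port.

**Lemma 5.** *Let $K$ be clean and $u\in K$. Then $u$ is active under some self-contained $S\subseteq\mathit{At}(K)$ if and only if some word of $L$ is readable at $u$.*

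Proof: Each atom of $\mathit{At}(K)$ occupies one position of one wire, so we may speak of an atom being a token. We begin with a claim.

*Claim.* Suppose that the wires of a grid show a tableau $\pi$. Then $\pi$ has a refutation exactly when some admissible set contains a $B$-token of a grid wire.

All nodes $v_{ij}$ are tiled. If an admissible set contains a $B$-token of one grid wire, then (R), applied to overlapping windows, makes it contain exactly one $B$-token of every grid wire. These tokens form a refutation.

Conversely, consider the set of $B$-tokens selected by a refutation. None is secured, and (R) holds at every $v_{ij}$. No other tiled node has a grid wire as a corner. Indeed, if $g(i,j)$ is the $sw$-port of a tiled node, then $\pi(i,j)$ lacks right and top. Hence $i,j<n$, and the node is $v_{ij}$ by (D1). The other corners are treated in the same way. The selected set is therefore admissible, which proves the claim.

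($\Leftarrow$) Take a grid for $x\in L$ at $u$, and put on it a tableau for $x$ that has no refutation. The node $u$ is active. All window tokens and letter tokens are secured, by the definition of a grid. An admissible set thus consists of $B$-tokens of grid wires, and by the claim it is empty.

($\Rightarrow$) Let $S$ be self-contained, with $u$ active. Every atom of $S$ that is not a $B$-token is secured, since otherwise its singleton would be admissible. In particular, no wire shows a probe. No wire shows an alarm either, because nodes securing both tokens would witness that the wire is not clean. So no node is terminal.

Suppose that a wire $e$ shows a flow $\varphi$ with $\varphi(\alpha)<0$. The corresponding token is secured, so some node has $\alpha$-port $e$ and nonnegative balance. By (D1), it is the only node with $\alpha$-port $e$. It follows that every node has nonnegative balance.

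The sum of all balances includes each negative entry of the flow on each wire exactly once, and each positive entry at most once. It is therefore at most zero, and so all balances are zero. Consequently $u$ is tiled, and the label on $u(sw)$ has the flags left and bottom.

We now recover a grid. Call a wire *inner* if it shows a cell label lacking both right and top. The window token of an inner wire is secured, so the wire is the $sw$-port of a unique node, and this node is tiled.

Let $g(0,0)=u(sw)$. As long as $g(i,0)$ is inner, let $g(i+1,0)$ be the $se$-port of its node. This successor operation is injective by (D1). It never returns $g(0,0)$, whose label has the flag left. The sequence therefore has no repetition and ends at some $g(n,0)$ with $n\ge1$. The flag top is absent throughout the row, so the last label has the flag right. In the same way, following $nw$-ports gives $g(0,0),\ldots,g(0,n')$, ending at a label with the flag top.

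Proceed by induction on $i+j$, for $i<n$ and $j<n'$. Since $W$ is framed, the windows already constructed show that $g(i,j)$ agrees with $g(i,0)$ on right and with $g(0,j)$ on top. Thus it is inner. Let $v_{ij}$ be its node. Then $v_{ij}(se)=g(i+1,j)$, by definition if $j=0$, and by (D2) applied to $v_{i,j-1}$ otherwise. Similarly $v_{ij}(nw)=g(i,j+1)$. Set $g(i+1,j+1)=v_{ij}(ne)$.

The labels on $g$ form a tableau $\pi$. By Lemma 2(a), it is a tableau for some $x$, and $n=n'=t(|x|)$.

It remains to check that the wires are distinct. Suppose first that $v_{ij}=v_{i'j'}$ with $i<i'$. Applying (D1) to $se$-ports $i$ times gives $v_{0j}=v_{i'-i,j'}$, which contradicts the placement of the flag left. The same argument for rows shows that the nodes $v_{ij}$ are distinct. Now suppose that $g(i,j)=g(i',j')$. The two places have the same flags, so they are the same corner of two windows of $g$. By (D1), the nodes of these windows coincide, and hence $(i,j)=(i',j')$.

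As the letter tokens are secured, $g$ is a grid for $x$ at $u$. By the claim, $\pi$ has no refutation. Thus $x\in L$. $\Box$

We can now describe the behavior of the whole program. Write $K(u)$ for the component of $u$. Let $G_P$ be the directed graph on the nodes with an arc $u\to v$ whenever some root atom of $v$ belongs to $\mathit{At}(K(u))$. Loops count as cycles. Call $u$ *good* if $K(u)$ is not clean or some word of $L$ is readable at $u$.

**Lemma 6.** *An atom $q$ belongs to an answer set of $P$ if and only if $q$ is a port atom, or a good node or a cycle is reachable in $G_P$ from a node with root atom $q$.*

Proof: If $q$ is a port atom, then $\{q\}$ is an answer set by (O1) and (O2). Assume that it is not a port atom.

($\Leftarrow$) There is a walk $u_1,u_2,\ldots$, with $q$ a root atom of $u_1$, that reaches a good node or is infinite. Let $h$ be the least index such that $u_h$ is good or lies in the component of an earlier node of the walk. The components $K_i=K(u_i)$, $i<h$, are distinct and clean.

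For each $i<h$, choose a root atom $z_i$ of $u_{i+1}$ in $\mathit{At}(K_i)$. Apply Lemma 4 to $K_i$, $z_i$ and $u_i$, taking $u'=u_h$ if $u_h\in K_i$, and $u'=u_i$ otherwise. Call the resulting set $S_i$. If $u_h$ lies in one of these components, let $S_h=\emptyset$. If not, $u_h$ is good, and Lemma 3 or Lemma 5 gives a self-contained $S_h\subseteq\mathit{At}(K(u_h))$ under which $u_h$ is active.

Let $M=\{q\}\cup S_1\cup\cdots\cup S_h$. All of $u_1,\ldots,u_h$ are active under $M$. By (O1), an unfounded set contains neither $q$, nor any $z_i$, nor any secured atom. It is therefore an admissible subset of $S_h$, and so it is empty. Thus $M$ is an answer set.

($\Rightarrow$) Let $M$ be an answer set containing $q$. Since $\{q\}$ is not unfounded, $q$ is a root atom of an active node.

Suppose that an active node $u$ has no active successor in $G_P$. Then no atom of $\mathit{At}(K(u))$ is a root atom of an active node. By (O1), every admissible subset of $M\cap\mathit{At}(K(u))$ is unfounded, and hence empty. So either $K(u)$ is not clean, or Lemma 5 applies. In both cases $u$ is good.

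By following active successors, we therefore reach a good node or a cycle. $\Box$

These lemmas yield the main result of the paper.

**Theorem 2.** *For every $L\in\Sigma_2^P$ there is a template $F$, possibly with double negation, such that*

$$L\ \le_m\ \mathrm{CR}(\{F\})\ \le_d\ L .$$

Proof: Take $F=F_L$. For the second reduction, given $P$ and $q$, compute the components, test them for cleanness, and construct $G_P$. Accept if $q$ is a port atom. Otherwise find the nodes reachable from those with root atom $q$. Accept if they contain a cycle, or if one of them lies in a component that is not clean. In the remaining case, output all words readable at these nodes. This takes polynomial time and is correct by Lemma 6.

For the first reduction, given $x$, let $n=t(|x|)$. Take pairwise disjoint tuples $g(i,j)$, $0\le i,j\le n$, each of $m$ distinct atoms. For each window, create a node $v_{ij}$ with that window as its corners. For $i<n$, use $g(i,0)$ also as the port of $v_{i0}$ named by letter number $i+1$ of $x\#\#\cdots$. Fill all other ports with distinct new atoms, and give each node its own new root atom. Let $q$ be the root atom of $v_{00}$.

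All wires are clean, $G_P$ has no arcs, and $x$ is readable at $v_{00}$. No other word is readable there, because $t(\ell)>\ell$ requires a readable word to be followed by $\#$. By Lemma 6, $q$ belongs to an answer set exactly when $x\in L$. $\Box$

Taking complements, every language in $\Pi_2^P$ is polynomial-time Turing equivalent to skeptical reasoning about a negated atom for some template.

**Corollary 1.** *Assume $\mathrm P\ne\mathrm{NP}$.*

*(a) The problems $\mathrm{CR}(\{F\})$ fall into infinitely many polynomial-time Turing degrees. Some of them are in NP but are neither in P nor NP-complete.*

*(b) It is undecidable, given $F$, whether $\mathrm{CR}(\{F\})$ is in P.*

Proof: If $\mathrm P\ne\mathrm{NP}$, then NP contains languages of infinitely many polynomial-time Turing degrees (Ladner 1975). As NP is closed under $\le_d$, Theorem 2 gives (a).

For (b), given a Turing machine $T$, let $L_T$ consist of the satisfiable formulas $x$ such that $T$ halts on the empty input within $|x|$ steps. If $T$ does not halt, $L_T$ is empty. If it does, $L_T$ is NP-complete. A machine for $L_T$ with an explicit polynomial time bound can be computed from $T$, and hence so can the template $F_{L_T}$. $\Box$

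Double negation can be traded for auxiliary atoms. In a *template with private atoms*, some designated atoms must be replaced, in each instance, by distinct atoms that occur in no other instance and are not queried. In Schaefer's setting this amounts to existential quantification, which leaves the dichotomy intact.

**Corollary 2.** *Theorem 2 holds for disjunctive templates with private atoms.*

Proof: In $F_L$, replace each $\mathit{not}\,\mathit{not}\,d$ by $\mathit{not}\,d'$ and add the rule $d'\leftarrow\mathit{not}\,d$, where $d'$ is private. In an answer set, the image of $d'$ is true exactly when the image of $d$ is false. For sets with this property, the new reduct is the old one together with the true private atoms as facts. The answer sets therefore agree on the original atoms. $\Box$

## 5. The Case of Supported Models

For supported models, neither double negation nor private atoms are needed.

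**Theorem 3.** *For every $L\in\mathrm{NP}$ there is a normal template $F$ such that*

$$L\ \le_m\ \mathrm{CR}_{sp}(\{F\})\ \le_d\ L .$$

*Consequently, if $\mathrm P\ne\mathrm{NP}$, both parts of Corollary 1 hold for $\mathrm{CR}_{sp}$ and normal templates.*

Proof: Take $B=\emptyset$ in Lemma 2. Condition (R) then always holds, so $\mathcal U(p)$ consists of all sets of unsecured elements of $p$. Lemma 1(b) gives a normal template whose supported models, for every list of substitutions, are the answer sets obtained with $F_L$. The proofs of Theorem 2 and Corollary 1 apply unchanged. $\Box$

The existence problem behaves differently. Fix a finite set $\Gamma$ of disjunctive templates, which may contain constraints. Let $\Gamma^*$ be the finite set of satisfiable programs obtained from members of $\Gamma$ by identifying atoms, possibly none. Every satisfiable instance of a member of $\Gamma$ is a renamed copy of a member of $\Gamma^*$.

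For $F\in\Gamma^*$, let $R_F$ be the set of models $p\subseteq\mathit{At}(F)$ of $F$, and let $s_F(p)$ be the set of atoms that $F$ supports in $p$. Put $\mathcal R=\{R_F:F\in\Gamma^*\}$.

Call $Z\subseteq\mathit{At}(F)$ *removable* if it can be listed as $z_1,\ldots,z_l$, with $l\ge0$, so that $z_i\notin s_F(p)$ for every $p\in R_F$ disjoint from $\{z_1,\ldots,z_{i-1}\}$.

In the following conditions, $F$ ranges over all of $\Gamma^*$, and $p,p'$ range over $R_F$.

1. $\mathcal R$ is 0-valid.
2. $s_F(p)\subseteq p'$.
3. $R_F$ is closed under union, and $p\subseteq p'$ implies $s_F(p)\subseteq s_F(p')$.
4. $R_F$ is closed under intersection, and $p'\subseteq p$ implies $s_F(p)\cap p'\subseteq s_F(p')$.
5. $\mathcal R$ is Schaefer, and $s_F(p)\cap p'\subseteq s_F(p')$.
6. For every removable $Z$ disjoint from $p$, we have $\mathit{At}(F)\setminus Z\in R_F$ and $s_F(p)\subseteq s_F(\mathit{At}(F)\setminus Z)$.
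7. $\mathcal R$ is Schaefer or 1-valid, and every satisfiable $\Gamma$-program has a supported model.

We establish the upper bounds first.

**Lemma 7.** *If one of the conditions (1)–(7) holds, then $\mathrm{ESPM}(\Gamma)$ is in P.*

Proof: Reject $P$ if one of its instances is unsatisfiable. Otherwise regard $P$ as a union of copies of members of $\Gamma^*$. Let $D$ be the set of atoms that some copy supports in some model of that copy. Every supported model is contained in $D$.

(1) The empty set is a supported model.

(2) Every model contains $D$, so it is enough to test $D$.

(3) Maintain a set $Z$, initially empty, of atoms that are false in all supported models. Compute the greatest model $M\subseteq\mathit{At}(P)\setminus Z$, and reject if there is none. Accept if $M$ is supported. Otherwise take an unsupported atom of $M$. It is supported in no smaller model either, so add it to $Z$ and repeat.

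(4) If any model is supported, so is the least model. Compute the least model, if there is one, and test it.

(5) The supported models are exactly the models contained in $D$. Apply Theorem 1.

(6) Start with $Z=\emptyset$. While there is an atom outside $Z$ that no copy supports in any of its models disjoint from $Z$, add that atom to $Z$. By induction, every supported model avoids $Z$, and the part of $Z$ in each copy is removable. At the end, reject if some copy has no model disjoint from $Z$. Otherwise the condition shows that $\mathit{At}(P)\setminus Z$ satisfies every copy and that each of its atoms is supported.

(7) It is enough to decide satisfiability, which takes polynomial time. $\Box$

**Lemma 8.** *If none of the conditions (1)–(7) holds, then $\mathrm{ESPM}(\Gamma)$ is NP-hard.*

Proof: We use the following fact. Let $\sigma^{-1}(M)=p\in R_F$. If $a\in s_F(p)$, then $F\sigma$ supports $\sigma(a)$ in $M$. The converse holds when no other atom is mapped to $\sigma(a)$.

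*Freeing an atom.* Since (2) fails, there are $F$, models $p,p'\in R_F$ and an atom $a\in s_F(p)\setminus p'$. Let $F\langle y,y',t,f\rangle$ be the instance that sends $p\setminus p'$ to $y$, $p'\setminus p$ to $y'$, $p\cap p'$ to $t$, and all other atoms to $f$. Both $\{y,t\}$ and $\{y',t\}$ are supported models of

$$F\langle y,y',t,f\rangle\ \cup\ F\langle y',y,t,f\rangle\ \cup\ F\langle t,f,t,f\rangle .$$

Adding this program, with new atoms $y',t,f$, exempts $y$ from the need for support and has no other effect on the original atoms. We say that it *frees* $y$.

Freeing all atoms reduces $\mathrm{SAT}(\mathcal R)$ to $\mathrm{ESPM}(\Gamma)$. As (1) fails, Theorem 1 finishes the proof unless $\mathcal R$ is Schaefer or 1-valid. Assume that it is. As (7) fails, some satisfiable $\Gamma$-program $Q$ has no supported model.

*Forcing an atom.* Free the atoms of $Q$ one at a time. At the end there is a supported model. At some stage, therefore, we have a program $Q'$ with no supported model that acquires one when an atom $x$ is freed.

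So $Q'$ has a model in which all true atoms other than $x$ are supported. In every such model $x$ is true and unsupported, since $Q'$ has no supported model. A copy of $Q'$ that shares only $x$ with another program thus acts exactly as the constraint $\leftarrow\mathit{not}\,x$. We say that it *forces* $x$.

*Constants.* An atom $t$ that is both freed and forced represents truth. Since (6) fails, there are $F$, a removable $Z$ and a model $p\in R_F$ disjoint from $Z$ such that, for $p'=\mathit{At}(F)\setminus Z$, either $p'\notin R_F$, or $p'\in R_F$ and some $a$ lies in $s_F(p)\setminus s_F(p')$.

Form an instance of $F$ as follows. Send the atoms of $Z$ to distinct new atoms, the atoms of $p'\setminus p$ to one freed atom $f$, and the atoms of $p$ to $t$. In the second case, send $a$ instead to a new forced atom.

In a supported model the images of $Z$ are false, by induction along the listing of $Z$. If $f$ were true, the instance would be violated or the image of $a$ would be unsupported. With $f$ false, all requirements are met. Hence $f$ represents falsity.

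*A hard set of relations.* Call $(F,a,p,p')$ a *switch* if $p,p'\in R_F$ both contain $a$, and $a\in s_F(p)\setminus s_F(p')$. For each pair $F,a$ that occurs in a switch, let

$$D_{F,a}=\{(p_1,p_2,p_3)\in R_F^3:\ a\in p_1\cap p_2\cap p_3,\ \ a\in s_F(p_1)\cup s_F(p_2)\cup s_F(p_3)\}.$$

We regard it as a Boolean relation on three disjoint copies of $\mathit{At}(F)\setminus\{a\}$. It is expressed on freed atoms by three instances of $F$ that send $a$ to one new forced atom.

Let $\mathcal R'$ consist of $\mathcal R$ and all the relations $D_{F,a}$. We have shown that $\mathrm{SAT}(\mathcal R')$ with constants reduces to $\mathrm{ESPM}(\Gamma)$. By Theorem 1, it remains to prove that $\mathcal R'$ is not Schaefer.

Suppose that it is. Then $\mathcal R$ is Schaefer, and since (5) fails, a switch exists. For every switch, $D_{F,a}$ contains all members of $\{p,p'\}^3$ except $(p',p',p')$. Each of the four operations produces this missing triple.

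- For majority, use $(p,p',p')$, $(p',p,p')$ and $(p',p',p)$.
- For exclusive or, use $(p,p,p')$, $(p,p',p')$ and $(p',p,p')$.
- If $\mathcal R'$ is closed under union, the failure of (3) gives a switch with $p\subseteq p'$. Take the union of $(p,p',p')$ and $(p',p,p')$.
- If $\mathcal R'$ is closed under intersection, the failure of (4) gives a switch with $p'\subseteq p$. Take the intersection of the same two triples.

In every case we have a contradiction. $\Box$

Lemmas 7 and 8, with membership in NP, give the dichotomy.

**Theorem 4.** *Let $\Gamma$ be a finite set of disjunctive templates. If one of the conditions (1)–(7) holds, then $\mathrm{ESPM}(\Gamma)$ is in P. Otherwise it is NP-complete.*

**Corollary 3.** *For every finite set $\Gamma$ of disjunctive templates, each of the following problems about a $\Gamma$-program is in P or NP-complete:*

*(a) deciding whether some supported model omits a given atom;*

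*(b) deciding whether some supported model includes a given set of atoms.*

Proof: Problem (b) is $\mathrm{ESPM}$ for $\Gamma$ extended by the template $\{\leftarrow\mathit{not}\,a\}$. Problem (a) is a special case of $\mathrm{ESPM}$ for $\Gamma$ extended by $\{\leftarrow a\}$. For the converse reduction, replace all atoms occurring in the added constraints by one new atom, delete these constraints, and query the new atom. Identifying false atoms affects neither satisfaction nor support. $\Box$

## 6. Discussion

When a class of programs is specified by arities, its rules may be combined freely, and few complexities occur. A template obliges rules to appear together. We have shown that this is enough for credulous reasoning to reach the polynomial-time degree of every language in $\Sigma_2^P$ in equilibrium logic, and of every language in NP for normal programs under the supported-model semantics.

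For supported models, the boundary depends on the query. Existence, credulous reasoning about a negated atom, and credulous reasoning about an unbounded conjunction of atoms all have dichotomies. Credulous reasoning about one atom has none, unless $\mathrm P=\mathrm{NP}$. The proofs explain the difference. Lemma 8 places separate demands for support throughout a program. With one query atom and tautological rules there is only one initial demand, and Lemma 3 lets any irregularity within reach meet it.

Our results have three limits. First, they do not classify the plain existence of answer sets. Theorem 2 transfers to existence only when a single constraint $\leftarrow\mathit{not}\,q$ is added to the $\Gamma$-program. Second, under the answer-set semantics our construction uses double negation or private atoms, and we make no claim about disjunctive templates with neither. Third, conditions (1)–(6) of Theorem 4 can be checked by inspecting the templates, but condition (7) quantifies over all $\Gamma$-programs, and we have not given a procedure for deciding it.
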